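# On the Depth and Complexity of Affine Subspace Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, You and Vidal showed that affine sparse subspace clustering represents the interior points of a cluster correctly exactly when the affine subspace of that cluster misses the convex hull of the other data. A single outlier can break this condition, and interior points appear only in exponentially large samples. In this paper, we show that a quantitative form of the condition controls the computational cost of the problem itself. Define the *depth* of an affine subspace as the fraction of the data that must be removed to restore the condition. Suppose that a fraction $\alpha$ of the points in $\mathbb R^D$ follow an unknown log-concave law on an affine subspace of depth at most $\beta$, and that the other points are arbitrary. We recover the subspace exactly, within a list of at most $2/\alpha$ subspaces, using $\exp(\mathrm{poly}(\beta/\alpha,\log(D/\alpha)))$ samples and time. Consequently, polynomially many subspaces that satisfy the condition can be clustered exactly in quasi-polynomial time, whatever their dimensions and angles. A statistical query lower bound shows that, for this class of algorithms, the exponent must grow with both $\beta/\alpha$ and $\log(1/\alpha)$.

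## I. Introduction

Trajectories of moving objects, images of faces and outputs of switched systems are often modeled by a union of affine subspaces. *Affine subspace clustering* asks for the subspaces and for the subspace of each data point. A central theoretical question is which arrangements can be clustered efficiently.

**Affine Sparse Subspace Clustering.** The method ASSC [2] writes each point as an affine combination of the others with least $\ell_1$ norm. Li, You and Vidal [1] proved that it selects only points of the correct cluster when the subspaces $\mathcal A_1,\dots,\mathcal A_n$ are affinely independent. This forces $D\ge\sum_\ell\dim\mathcal A_\ell+n-1$; see also [3]. They also found a much weaker condition [1, Theorem IV.2]. For a point in the relative interior of the convex hull of cluster $\ell$, all optimal solutions are subspace-preserving if and only if
$$\mathcal A_\ell\cap\mathrm{conv}(\mathcal X^{(-\ell)})=\emptyset,\tag{1}$$
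where $\mathcal X^{(-\ell)}$ is the data outside the cluster.

Condition (1) allows any number of subspaces, including hyperplanes. However, the guarantee does not cover extreme points. In a log-concave sample of dimension $d$ and size at most $e^{cd}$, all points are extreme with high probability [4], [5]. Thus [1] leaves open whether (1) makes high-dimensional clustering tractable, and what happens when it fails.

**Depth of an Affine Subspace.** We treat one cluster at a time and regard all other points as outliers.

**Problem 1 (Affine subspace recovery).** *We are given $x_1,\dots,x_N\in\mathbb R^D$. An unknown set $I$ of at least $\alpha N$ inliers is an i.i.d. sample from a law $\mu$ with a log-concave density on a proper affine subspace $\mathcal A$. The other points are arbitrary and may depend on the inliers. Find a short list of affine subspaces that includes $\mathcal A$.*

**Definition 1 (Depth).** *$\mathcal A$ has depth at most $\beta$ if one can remove at most $\beta N$ outliers so that $\mathcal A$ misses the convex hull of the remaining outliers.*

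This is Tukey's halfspace depth after projecting along $\mathcal A$. Depth zero is condition (1), and $\beta=1$ is no restriction.

**Earlier Work.** RANSAC needs about $\alpha^{-\dim\mathcal A}$ trials [6], and algebraic clustering fits polynomials of degree $n$ [7]. Hardt and Moitra [8] obtain polynomial time when $\alpha$ exceeds the relative dimension and the data are in general position. List-decodable subspace recovery was introduced in [9], [10]. Accurate recovery there takes time $D^{\mathrm{poly}(1/\alpha)}$, for Gaussian and similar rotationally invariant inliers. The underlying anti-concentration certificates were extended to bounded product laws and $\ell_p$ balls in [11], in quasi-polynomial time for fixed $\alpha$. Exponents logarithmic in $1/\alpha$ are known for certain Gaussian mixtures with a common covariance [12].

**Paper Contributions.** Put $\tau=1+\beta/\alpha+\log(D/\alpha)$.

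- *Recovery at a cost set by depth.* We solve Problem 1 exactly with $\exp(O(\tau^C))$ samples and time (Theorem IV.1). The ratio $\beta/\alpha$ takes the place of $1/\alpha$ in the exponent. There is no dependence on angles, margins or condition numbers.
- *Provably correct clustering.* Under (1), all points, extreme or not, are clustered correctly in time quasi-polynomial in $D/\alpha$ (Corollary IV.1). This remains true at depth $\alpha\,\mathrm{polylog}(D/\alpha)$.
- *A relative anti-concentration certificate.* For every log-concave law, a relaxed hyperplane that does not contain $\mathcal A$ is far more likely to cut off a typical inlier than to pass through it, up to a negligible error (Theorem III.1).
- *Necessity.* Statistical query algorithms need complexity $D^{\Omega(\beta/\alpha+\log(1/\alpha))}$. Without a distributional assumption, depth zero is as hard as the general problem.

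Several ingredients have precedents. Sum-of-squares list decoding is from [9], [10], [13], and conditioning on local variables is from [14]. A split into structured and nearly Gaussian directions appears in [11]. We also use the Poincaré induction of [15], Gaussian contraction of tensors as in [16], norms defined by pseudo-expectations as in [17], localization to slabs as in [18], and radial isotropy as in [8].

**Paper Outline.** Section II collects preliminaries. Section III analyzes a convex program, and Section IV uses it for recovery and clustering. Section V discusses necessity, and Section VI concludes. Three lemmas are proved in the Appendix.

## II. Preliminary on Log-Concave Laws and Pseudo-Expectations

We write $C,c$ for positive absolute constants, $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\tilde x=(x,1)$. We write $P\preceq Q$ if $Q-P$ is a sum of squares. Running times count operations on real numbers.

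Let $L$ be the least power of two above $C_0\tau$, where $C_0$ is a sufficiently large constant. Set
$$\xi=2^{-L},\quad u=L^{40},\quad q=u^4,\quad \Lambda=u^{12},\quad k=u^{13},\quad r=k^7,\quad K=k^8,\quad\gamma=2^{-k}.$$

### A. Known Results

Let $\nu$ be log-concave on $\mathcal A$, and let $d=\dim\mathcal A$. Conditioning $\nu$ on a convex set preserves log-concavity. Choose affine coordinates $z(x)\in\mathbb R^d$ in which $\nu$ has mean zero and identity covariance, and put $\hat x=(1,z(x))$. Every affine function $g$ on $\mathcal A$ equals $\langle\theta,\hat x\rangle$ for a vector $\theta$ with $|\theta|^2=\mathbb E_\nu g^2$.

**(F1)** [19] If $P$ has degree at most $m$ and $p\ge1$, then $(\mathbb E_\nu|P|^p)^{1/p}\le(Cp)^m\,\mathbb E_\nu|P|$. If $P\ne0$ and $m\le2$, then $\nu\{|P|\le t^2\,\mathbb E_\nu|P|\}\le Ct$.

**(F2)** [20] $\mathrm{Var}_\nu P\le\psi^2\,\mathbb E_\nu|\nabla_zP|^2$, where $\psi=C\sqrt{\log(D+1)}\le L$.

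**(F3)** [21, Theorem 1.2] For even $p$, $\mathbb E_\nu\langle\theta,\hat x\rangle^p\preceq(Cp)^p|\theta|^p$. The cited statement is for $z(x)$. The constant coordinate is added using $(a+b)^p\preceq2^p(a^p+b^p)$.

**(F4)** Let $G$ be standard Gaussian. By Gaussian concentration, a seminorm $\rho\le b|\cdot|$ satisfies $(\mathbb E\rho(G)^p)^{1/p}\le\mathbb E\rho(G)+Cb\sqrt p$. For $n_1\times n_2$ matrices $T_i$ [22],
$$\mathbb E\Big\|\sum G_iT_i\Big\|\le\sqrt{2\log(n_1+n_2)}\,\max\Big(\Big\|\sum T_iT_i^\top\Big\|,\Big\|\sum T_i^\top T_i\Big\|\Big)^{1/2}.$$

**(F5)** Given a nonempty multiset $S$ of nonzero vectors in $\mathbb R^{D+1}$, one can find in expected polynomial time a subspace $V$ and a linear bijection $W:V\to\mathbb R^{\dim V}$ with two properties. First, $|S\cap V|\ge|S|/(D+1)$. Second, the unit vectors $Wx/|Wx|$, $x\in S\cap V$, have second moment at least $1/(2D+2)$ in every direction.

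Indeed, [23, Theorem 1.5] returns either such a map or a proper subspace containing more points per dimension, and we recurse in that subspace. Both outcomes can be verified, and repeated vectors can be rescaled to be distinct.

### B. Regular Samples

Call the inliers *regular* if the following hold.

1. Every affine subspace that does not contain $\mathcal A$ contains at most $D$ inliers.
2. For every set defined by at most $K$ polynomial inequalities of degree at most $K$, the fraction of inliers in the set is within $\xi^2$ of its $\mu$-measure.

The first property holds almost surely. The sets in the second have VC dimension $O(K\log K\cdot(D+1)^K)\le2^{KL}$. By the VC and McDiarmid inequalities, if $N\ge2^{4KL}$, the inliers are regular with probability at least $1-e^{-\sqrt N}$.

### C. Pseudo-Expectations

Consider a vector variable $f$ and *labels* $a_j\in\gamma\mathbb Z\cap[-1,1]$, one for each point. A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on the span of the products $\chi(a)P(f)$, where $\chi$ depends on at most $K$ labels and $\deg P\le K$. We require $\tilde{\mathbb E}1=1$, and $\tilde{\mathbb E}[\chi P^2]\ge0$ whenever $\chi\ge0$ and $\deg P\le K/2$. Any $K$ labels then have an ordinary joint law, denoted by $\Pr$.

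For even $p$, put $\|P\|_p=(\tilde{\mathbb E}P^p)^{1/p}$. For a vector of polynomials, put $\|v\|_p=(\tilde{\mathbb E}|v|^p)^{1/p}$. All expressions below respect the limits on degree and number of labels. We use four standard rules.

- $\|\cdot\|_p$ is a seminorm, because $\tilde{\mathbb E}P^p$ is convex in $P$. This remains true with a sum-of-squares weight. The seminorm increases with $p$, because nonnegative univariate polynomials are sums of squares.
- If $p$ is a power of two, repeated Cauchy–Schwarz gives Hölder's inequality $|\tilde{\mathbb E}P_1\cdots P_p|\le\prod\|P_i\|_p$.
- If $0\preceq P\preceq Q$, then $\|P\|_p\le\|Q\|_p$. Nonnegative quadratics are sums of squares, and $\langle v,w\rangle^2\preceq|v|^2|w|^2$.
- Conditioning on a label event of probability $\pi$ preserves positivity and multiplies $\|\cdot\|_p$ by at most $\pi^{-1/p}$. Products with an independent copy, marked by a prime, or with a probability space also preserve positivity. By Hölder's inequality, integrating out one factor does not increase $\|\cdot\|_p$.

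## III. Analysis of a Convex Program for Shared Hyperplanes

The dual of ASSC chooses a separate hyperplane for each point. In high dimension every point has a supporting hyperplane of its own, which need not reveal its cluster. We therefore look for one hyperplane that passes through many points and cuts off few.

### A. The Program

Given unit vectors $y_j$, call a pseudo-expectation *feasible* if
$$\tilde{\mathbb E}|f|^K\le1,\qquad\tilde{\mathbb E}(\langle f,y_j\rangle-a_j)^K\le\gamma^K\quad\text{for all }j.\tag{2}$$
Any unit vector $f$ gives a feasible solution, with $a_j$ equal to $\langle f,y_j\rangle$ rounded away from zero. Given any event of probability at least $2^{-K}$, a feasible solution satisfies
$$\|f\|_K\le2,\qquad\|\langle f,y_j\rangle-a_j\|_K\le2\gamma.\tag{3}$$
Our objectives are sums of the scores
$$\delta_{ji}=\Pr(a_j=0,\ |a_i|\ge\xi)-\tfrac1L\Pr(a_j<0,\ |a_i|\ge\xi).\tag{4}$$

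For $N\ge2^{4KL}$ this is a bounded semidefinite program of size $N^{O(K)}$. To get a strictly feasible point, draw $f$ uniformly from the ball of radius $\gamma/2$. Independently, let each label be uniform with probability $(\gamma/8)^K$ and zero otherwise. The slack is at least $\exp(-N^{O(K)})$. Hence the ellipsoid method [24] finds an exactly feasible solution within $1$ of the optimum in time $N^{O(K)}$.

### B. Structure of Feasible Solutions

For the rest of this section, fix regular inliers and a feasible solution. Assume that $y_j=W\tilde x_j/|W\tilde x_j|$ for all $j\in I$, where $W$ is linear and $W\tilde x\ne0$ on $\mathcal A$. Put
$$s(x)=|W\tilde x|,\qquad\varphi(x)=\langle f,W\tilde x\rangle.$$
Rescale $W$ so that $\mathbb E_\mu s=\xi$. The convex set $B_0=\{x\in\mathcal A:s(x)\le1\}$ then has measure at least $1-\xi$.

**Definition 2 (State).** *A state of level $t\le6L+1$ is a pair $(E,B)$ with the following properties.*

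- *$E$ is an event that depends on at most $1+tr$ labels, and $\Pr(E)\ge4^{-(t+1)\Lambda}$.*
- *$B$ is the intersection of $B_0$ with $t$ slabs, and $\mu(B)\ge\xi$.*
- *Write $\varphi(x)=\langle\theta,\hat x\rangle$ in the coordinates of $\nu=\mu(\cdot\,|B)$, so that $\theta$ is linear in $f$. Then, given $E$, we have $\|\theta\|_k\le H:=2^{1-t}$.*

The first lemma splits $\theta$ into a known vector and a residual. The residual has nearly constant length and is nearly orthogonal to an independent copy.

**Lemma III.1 (Decomposition).** *Let $(E,B)$ be a state. There is a partition of $E$, determined by $r$ further labels, into a remainder of conditional probability at most $2\xi$ and pieces $F$ of conditional probability at least $4^{-\Lambda}$. Each piece has a number $\sigma\ge0$ and a vector $\bar\theta$, with $|\langle\bar\theta,\hat x\rangle|\le2$ on $B$, such that $v=\theta-\bar\theta$ satisfies, given $F$,*
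$$\big\||v|^2-\sigma^2\big\|_{k/2}\le u^{-3}H^2,\qquad\|\langle v,v'\rangle\|_q\le u^{-3}H^2.\tag{5}$$

The second lemma says that such a residual looks Gaussian at almost every *fixed* point. Define the Hermite polynomials $h_m$ by $e^{\zeta y-\zeta^2/2}=\sum_mh_m(y)\zeta^m$.

**Lemma III.2 (Pointwise central limit theorem).** *Let $\nu$ be log-concave and let $v$ be affine in $f$. Suppose that $\||v|^2-1\|_q\le u^{-2}$ and $\|\langle v,v'\rangle\|_q\le u^{-2}$. Then all $x$ outside a set of $\nu$-measure $\xi$ satisfy*
$$|\tilde{\mathbb E}\,h_m(\langle v,\hat x\rangle)|\le L^{-9m},\qquad1\le m\le2L^8.$$

The third lemma concerns ordinary random variables.

**Lemma III.3 (Atoms and tails).** *If $|\mathbb Eh_m(Y)|\le L^{-8m}$ for $1\le m\le2L^8$, then $\Pr(Y=b)\le\frac1L\Pr(Y<b)+\xi$ for every real $b$.*

### C. The Certificate

**Theorem III.1 (Relative anti-concentration).** *There is a set of at most $\sqrt\xi\,|I|$ inliers, independent of the feasible solution, such that every other inlier $i$ satisfies*
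$$\frac1{|I|}\sum_{j\in I}(\delta_{ji})_+\le\sqrt\xi.$$

*Proof.* Call an inlier $i$ typical if $s(x_i)\ge\xi^2$ and $g(x_i)^2\le(D+1)\xi^{-1}\mathbb E_\mu g^2$ for all affine $g$. The second condition says that $|\hat x_i|^2\le(D+1)/\xi$ in the coordinates of $\mu$. By (F1), Markov's inequality and regularity, at most $C\xi|I|$ inliers are not typical.

Fix a typical $i$ and let $E_0=\{|a_i|\ge\xi\}$. We may assume that $\Pr(E_0)\ge\xi$, since otherwise every $\delta_{ji}\le\xi$. On $B_0$ we have $|\theta|^2\preceq|f|^2$, so $(E_0,B_0)$ is a state of level $0$ by (3). Below we consider only states with $E\subseteq E_0$.

*No such state has level $6L+1$.* For affine $g$, the set $\{g^2\le2\mathbb E_\nu g^2\}$ has $\mu$-measure at least $\xi/2$. Hence (F1) gives $\mathbb E_\mu g^2\le C\xi^{-2}\mathbb E_\nu g^2$. Since $i$ is typical, $\varphi(x_i)^2\preceq\xi^{-4}|\theta|^2$. At level $6L+1$ we have $H=\xi^6$, so $\|\langle f,y_i\rangle\|_k\le\xi^{-4}H=\xi^2$. This contradicts (3) and $|a_i|\ge\xi$.

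Now define
$$\Phi(E,B)=\frac1{|I|}\sum_{j\in I:\,x_j\in B}\Big(\Pr(a_j=0\,|E)-\tfrac1L\Pr(a_j<0\,|E)\Big)_+.$$
We prove by downward induction that states of level $t$ have $\Phi\le7(6L+1-t)\xi$. Apply Lemma III.1. By convexity of the positive part,
$$\Phi(E,B)\le2\xi+\max_F\Phi(F,B).$$
Fix a piece $F$, condition on it, and put $g(x)=\langle\bar\theta,\hat x\rangle$. By (3), each inlier $x_j\in B$ satisfies
$$\big\|s(x_j)a_j-g(x_j)-\langle v,\hat x_j\rangle\big\|_k\le2\gamma.\tag{6}$$

*Case 1: $\sigma>H/L^2$.* By (5), Lemma III.2 applies to $v/\sigma$. By regularity, its conclusion fails for at most $2\xi|I|$ inliers in $B$. For any other inlier $x_j\in B$, put
$$U=\langle v,\hat x_j\rangle/\sigma,\qquad Y=(s(x_j)a_j-g(x_j))/\sigma.$$
Here $Y$ is an ordinary random variable. Since $1/\sigma\le2^{7L}$, we have $\|U\|_k,\|Y\|_k\le2^{8L}$ and $\|U-Y\|_k\le2^{8L}\gamma$. By Hölder's inequality, $\tilde{\mathbb E}h_m(U)$ and $\mathbb Eh_m(Y)$ differ by at most $2^{17L^9}\gamma$ for $m\le2L^8$. Hence $Y$ satisfies the hypothesis of Lemma III.3.

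With $b=-g(x_j)/\sigma$, the events $Y=b$ and $Y<b$ are $a_j=0$ and $a_j<0$. Therefore $\Phi(F,B)\le3\xi$.

*Case 2: $\sigma\le H/L^2$.* Now (5) gives $\|v\|_k\le2H/L^2$. Put $B^*=B\cap\{|g|\le H/4\}$. By (F3),
$$\mathbb E_\nu\|\langle v,\hat x\rangle\|_L^L\le(CH/L)^L.$$
By Markov's inequality and regularity, $\|\langle v,\hat x_j\rangle\|_L\le H/16$ for all but $2\xi|I|$ inliers in $B$. For these inliers, (6) gives $\|s(x_j)a_j-g(x_j)\|_L\le H/8$. If also $x_j\notin B^*$, then $\Pr(a_j=0\,|F)\le2^{-L}$. Thus
$$\Phi(F,B)\le3\xi+\Phi(F,B^*).$$

If $\mu(B^*)<\xi$, the last term is at most $2\xi$. Otherwise let $\nu^*=\mu(\cdot\,|B^*)$. By Hölder's inequality and (F1), every affine $g_1$ satisfies
$$\mathbb E_{\nu^*}g_1^2\le\xi^{-1/L}(\mathbb E_\nu g_1^{2L})^{1/L}\le CL^2\,\mathbb E_\nu g_1^2.$$
Consequently $\mathbb E_{\nu^*}\varphi^2\preceq H^2/8+CL^2|v|^2$, and $\|\mathbb E_{\nu^*}\varphi^2\|_{k/2}\le H^2/4$. So $(F,B^*)$ is a state of level $t+1$, and the induction hypothesis applies. This completes the induction.

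At most $2\xi|I|$ inliers lie outside $B_0$. The average in the theorem is therefore at most $2\xi+7(6L+1)\xi\le\sqrt\xi$. ∎

## IV. Exact Recovery and Provably Correct Clustering

We start from the complete directed graph on the data and delete pairs with a large score. Theorem III.1 protects the pairs inside a cluster. Small depth ensures that other pairs continue to be deleted.

### A. The Algorithm

Each nonempty set $S\subseteq[N]$ defines a *cut* and a *candidate*. Apply (F5) to $\{\tilde x_i:i\in S\}$. Let $I_V=\{i\in[N]:\tilde x_i\in V\}$, and form program (2) on the vectors $y_i=W\tilde x_i/|W\tilde x_i|$, $i\in I_V$. For each $i\in I_V$, start from $R_i=I_V$ and repeat the following two steps.

1. Maximize $\sum_{j\in R_i}\delta_{ji}$ to within $\alpha N/8$. Stop if the value found is less than $\alpha N/8$.
2. Remove from $R_i$ every $j$ with $\delta_{ji}\ge\alpha/16$.

Scores are at most $1$, so step 2 removes at least $\alpha N/16$ indices and is executed at most $16/\alpha$ times. The cut is $\{(j,i):i\in I_V,\ j\in[N]\setminus R_i\}$. The candidate is $\mathrm{aff}\{x_i:i\in I_V\}$.

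Put $\kappa=\alpha^2/(64(D+1)^2)$ and start from $\mathcal G=[N]^2$.

- *Deletion.* For each $J\in[N]^L$, let $S_J=\{i:(j,i)\in\mathcal G\text{ for all }j\in J\}$, and compute its cut if it is nonempty. If some cut contains at least $\kappa N^2$ pairs of $\mathcal G$, delete one such cut from $\mathcal G$ and repeat.
- *Selection.* Otherwise, scan the candidates of the last round in order of increasing dimension. Accept a candidate if it contains at least $\alpha N/2$ points that lie in no previously accepted candidate.

### B. Correctness of Recovery

**Theorem IV.1 (Exact recovery at bounded depth).** *There is an absolute constant $C$ with the following property. In Problem 1, let $\tau=1+\beta/\alpha+\log(D/\alpha)$ and $N\ge\exp(C\tau^C)$. Given $\alpha$ and $\beta$, the algorithm runs in expected time $N^{C\tau^C}$ and accepts at most $2/\alpha$ affine subspaces. With probability at least $1-e^{-\sqrt N}$ over the inliers, it accepts $\mathcal A$ for every choice of outliers for which $\mathcal A$ has depth at most $\beta$.*

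*Proof.* There are at most $1/\kappa$ deletions, so the expected time is $N^{O(K)}$. The selection rule bounds the list. Assume from now on that the inliers are regular.

Remove the outliers given by Definition 1 and strictly separate $\mathcal A$ from the convex hull of the others. An affine function that is bounded on one side on $\mathcal A$ is constant there. We thus get a linear functional $f_*$ that vanishes on $\tilde{\mathcal A}=\{\tilde x:x\in\mathcal A\}$ and is positive on all but at most $\beta N$ outliers. After a small generic perturbation among the functionals vanishing on $\tilde{\mathcal A}$, it is also nonzero at every data point outside $\mathcal A$.

*Few inlier pairs are deleted.* Consider any cut. If $V\not\supseteq\tilde{\mathcal A}$, then $I_V$ contains at most $D$ inliers, and the cut has at most $D|I|$ pairs in $I^2$. If $V\supseteq\tilde{\mathcal A}$, then Theorem III.1 applies. For each nonexceptional inlier $i$, each execution of step 2 removes at most $16\sqrt\xi\,|I|/\alpha$ inliers. In both cases the cut has at most $257\sqrt\xi\,|I|^2/\alpha^2$ pairs in $I^2$. The fraction of $I^2$ that is ever deleted is therefore at most
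$$\frac{257\sqrt\xi}{\alpha^2\kappa}\le\frac1{8L}.$$

*A useful tuple exists.* Consider the final graph. Call $i$ *detached* if $(j,i)\in\mathcal G$ for fewer than $\frac34|I|$ inliers $j$. Draw $J$ uniformly from $I^L$. In expectation, $S_J$ omits at most $|I|/8$ inliers and contains at most $(3/4)^LN$ detached points. By Markov's inequality, some $J$ satisfies
$$|S_J|\ge\frac{\alpha N}2,\qquad\#\{\text{detached points of }S_J\}\le2\Big(\frac34\Big)^LN\le\frac{\alpha N}{16(D+1)^2}.\tag{7}$$

*Its candidate is $\mathcal A$.* Let $V$ be the subspace computed for $S_J$. If $V\supseteq\tilde{\mathcal A}$ and $f_*$ vanishes on $V$, then $I_V$ contains all inliers and only points of $\mathcal A$. The candidate is then $\mathcal A$.

In every other case, we claim that at least $\alpha N/(8(D+1)^2)$ indices $i\in S_J\cap I_V$ satisfy
$$|R_i\cap I|\le|I|/2.\tag{8}$$
Note that $|S_J\cap I_V|\ge\alpha N/(2D+2)$. If $V\not\supseteq\tilde{\mathcal A}$, then (8) holds for every $i\in I_V$.

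Otherwise, let $f$ be the unit vector for which $\langle f,W\cdot\rangle$ is a positive multiple of $f_*$ on $V$. By (F5), at least a fraction $1/(4D+4)$ of the indices $i\in S_J\cap I_V$ have $\langle f,y_i\rangle^2\ge1/(4D+4)\ge\xi^2$. For such an $i$, the feasible solution given by $f$ has value at least
$$|R_i\cap I|-\beta N/L\ \ge\ |R_i\cap I|-\alpha N/4.$$
When step 1 stops, the optimum is at most $\alpha N/4$. This proves (8).

By (7), at least $\alpha N/(16(D+1)^2)$ of the indices satisfying (8) are not detached. Each contributes at least $\alpha N/4$ pairs of $\mathcal G$ to the cut. The cut thus has at least $\kappa N^2$ pairs of $\mathcal G$, which contradicts the end of the deletion phase.

*Selection keeps $\mathcal A$.* When $\mathcal A$ is first scanned, no accepted candidate has larger dimension, so none contains $\mathcal A$. Together they cover at most $2D/\alpha\le\alpha N/2$ inliers. Hence $\mathcal A$ is accepted. ∎

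For larger $N$, one can run the deletion phase on a random subsample of size $\exp(O(\tau^C))$, with parameters $\alpha/2$ and $\beta+\alpha$, and run selection on all the data. The time becomes $N\exp(O(\tau^{2C}))$, with a failure probability determined by the size of the subsample.

### C. Provably Correct Clustering

**Corollary IV.1 (Correct clustering).** *Let $N\ge\exp(C\tau^C)$. Suppose that the data consist of $n$ log-concave samples on distinct affine subspaces, each of size at least $\alpha N$, and of arbitrary additional points. With probability at least $1-ne^{-\sqrt N}$, the following hold whenever each $\mathcal A_\ell$ has depth at most $\beta$ relative to the points outside its cluster.*

1. *All the subspaces $\mathcal A_\ell$ are accepted.*
2. *If there are at most $\alpha N/4$ additional points, nothing else is accepted. Assigning each point to the first accepted subspace containing it then labels every cluster point correctly.*

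*Proof.* The first statement follows by applying Theorem IV.1 to each cluster. Consider any other candidate. Every $\mathcal A_\ell$ that it contains has smaller dimension and was accepted earlier. It therefore has at most $nD+\alpha N/4<\alpha N/2$ uncovered points, and it is rejected. Finally, almost surely a point of cluster $\ell$ lies in another $\mathcal A_{\ell'}$ only if $\mathcal A_\ell\subsetneq\mathcal A_{\ell'}$. In that case $\mathcal A_\ell$ comes first. ∎

For $n$ equal clusters, the cost is $\exp(\mathrm{polylog}(nD))$ whenever each subspace satisfies (1) after $\mathrm{polylog}(nD)$ other clusters are discarded. For example, log-concave samples supported on the facets of a polytope have depth zero, even though adjacent facets touch and may be nearly parallel.

## V. Necessity of the Assumptions

A statistical query algorithm sees the data law only through expectations of functions bounded by $1$, each given up to a tolerance. The next result reads the parallel-hyperplane construction of [25] in terms of depth.

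**Theorem V.1 (Lower bound).** *Fix $\alpha\in(0,1)$ and $\beta\in[0,1]$ such that $t=\max\{\lfloor\beta/(2\alpha)\rfloor,\lfloor\log(1/\alpha)/9\rfloor\}\ge2$. For large $D$ there is a family of laws on $\mathbb R^D$, each with a Gaussian component of weight at least $\alpha$ on a hyperplane, and with all but at most $\beta$ of the remaining mass strictly on one side of it. Distinguishing a random member from $\mathcal N(0,I)$ with probability $2/3$ requires $2^{D^{\Omega(1)}}$ statistical queries or tolerance $D^{-\Omega(t)}$.*

*Proof.* By [26, Theorem 1.5], this bound holds for a law that is standard Gaussian orthogonally to a random direction and, independently along that direction, matches the first $2t-2$ Gaussian moments. Along the direction, use the Gauss–Hermite rule with $t$ nodes. It suffices to find a node of weight at least $\alpha$ with weight at most $\beta$ to its left.

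If $t\le\beta/(2\alpha)$, take the heaviest node in the shortest initial segment of total weight greater than $\beta/2$. Otherwise take the leftmost node $b$. It satisfies $|b|\le2\sqrt t$, and the reciprocal of its weight is
$$\sum_{m<t}m!\,h_m(b)^2\le\sum_m(9t)^m/m!=e^{9t}\le1/\alpha.\qquad∎$$

This is evidence about one class of algorithms, and it is not an unconditional hardness result.

Some distributional assumption is also needed. Take any instance in which no point lies on the subspace of another cluster, and apply the map $x\mapsto(x,xx^\top)$. The function $\mathrm{dist}(x,\mathcal A_\ell)^2$ becomes affine. It vanishes on cluster $\ell$ and is positive on the others, so the lifted clusters satisfy (1). An algorithm for arbitrary data of depth zero would therefore cluster every such instance.

## VI. Conclusion

We have shown that the convex hull condition of [1] is the depth-zero case of a general tractability criterion. For log-concave inliers among arbitrary outliers, exact recovery takes quasi-polynomial time whenever the depth exceeds the inlier fraction by at most a polylogarithmic factor. The constant $C$ in our proof is very large, so the algorithm is not practical, and the inliers are assumed to be noiseless. The optimal power of $\beta/\alpha$ and the tolerance to noise remain open.

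## Appendix

### A. Proof of Lemma III.1

We begin with a statement about ordinary distributions.

**Lemma A.1.** *Let $w$ be a finitely supported random vector. The event $\{|w|\le1\}$ can be partitioned, according to the value of $w$, into a remainder of probability at most $\xi$ and pieces $F$ of probability at least $4^{-\Lambda}$. Each $F$ lies in an event $F^+\subseteq\{|w|\le1\}$, also determined by $w$, whose mean $\bar w=\mathbb E[w|F^+]$ has two properties.*

1. *The quantity $|w-\bar w|^2$ varies by at most $5/\Lambda$ on $F$.*
2. *For unit $z$ and $b>0$, $\Pr(\langle w-\bar w,z\rangle\ge b\,|F)\le2e^{2-\Lambda b^2}$.*

*Proof.* Suppose that the unassigned part has probability greater than $\xi$. Choose a subevent $S$ of it, with probability at least $\xi/\Lambda$, on which $|w|^2$ varies by at most $1/\Lambda$. Let $F^+\subseteq S$ maximize $\log\Pr(F^+)+\Lambda|\mathbb E[w|F^+]|^2$. Comparison with $S$ gives $\Pr(F^+)\ge e^{-\Lambda}\xi/\Lambda$.

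If a subevent of $F^+$ has relative probability $\pi$ and mean $\bar w+\eta$, maximality gives
$$2\langle\bar w,\eta\rangle+|\eta|^2\le\log(1/\pi)/\Lambda.\tag{9}$$
The variable $Z=\langle w-\bar w,\bar w\rangle$ has mean zero on $F^+$. Applying (9) to $\{Z>0\}$ gives $\mathbb E[|Z|\,|F^+]\le\pi\log(1/\pi)/\Lambda\le1/(e\Lambda)$. Hence $F=F^+\cap\{|Z|\le1/\Lambda\}$ has at least half the probability of $F^+$, and $\Pr(F)\ge4^{-\Lambda}$.

The first property follows from $|w-\bar w|^2=|w|^2-|\bar w|^2-2Z$. For the second, apply (9) to $F\cap\{\langle w-\bar w,z\rangle\ge b\}$ to get $b^2\le|\eta|^2\le(2+\log(1/\pi))/\Lambda$. Remove $F$ and repeat. ∎

We now prove Lemma III.1. All norms are conditional on $E$ until stated otherwise.

*Choosing the points.* For points $X_1,\dots,X_r$, put
$$\Pi\theta=r^{-1/2}(\langle\theta,\hat X_i\rangle)_{i\le r},\qquad\Delta(\theta,\theta')=\langle\Pi\theta,\Pi\theta'\rangle-\langle\theta,\theta'\rangle.$$
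First draw the points independently from $\nu$ and include them in the expectation. Each of $\Delta(\theta,\theta)$ and $\Delta(\theta,\theta')$ has the form $r^{-1}\sum Z_i$, where $Z_i$ integrates to zero over $X_i$. By (F3) and Hölder's inequality, $\|Z_i\|_{k/2}\le Ck^2H^2$.

In the expansion of $(\sum Z_i)^{k/2}$, a term vanishes if some index occurs exactly once. At most $(k\sqrt r)^{k/2}$ terms remain, and Hölder's inequality bounds each of them. By Markov's inequality, with probability at least $1/2$ over the points,
$$\|\Delta(\theta,\theta)\|_{k/2},\ \|\Delta(\theta,\theta')\|_{k/2}\le Ck^3r^{-1/2}H^2\le u^{-6}H^2.\tag{10}$$

In each $X_i$, these are two polynomial inequalities of degree at most $k$. Replace the law of the $X_i$, one at a time, by the uniform law on the inliers in $B$. By regularity and $\mu(B)\ge\xi$, each replacement changes the probability of (10) by at most $2\xi$. Since $2r\xi<1/2$, some tuple $T$ of inliers in $B$ satisfies (10). Fix it.

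*Partitioning the labels.* Let $w=r^{-1/2}(s(x_j)a_j)_{j\in T}$, which is an ordinary random vector. By (3), $\|\Pi\theta-w\|_k\le2\gamma$. With (10) this gives $\|w\|_k\le2H$, so $\Pr(|w|>4H\,|E)\le\xi$.

Apply Lemma A.1 to $w/(4H)$. For a piece $F$, set $\bar\theta=\tilde{\mathbb E}[\theta|F^+]$ and $\bar w=\mathbb E[w|F^+]$, and let $\sigma$ be any value of $|w-\bar w|$ on $F$. By (3), $|\langle\bar\theta,\hat x\rangle|\le2$ on $B$. Given $F$, Lemma A.1 yields
$$|w-\bar w|\le8H,\qquad\big||w-\bar w|^2-\sigma^2\big|\le\frac{CH^2}\Lambda,\qquad\|\langle w-\bar w,w'-\bar w\rangle\|_q\le CH^2\sqrt{\frac q\Lambda}.\tag{11}$$

*Returning to $\theta$.* Conditioning a copy on $F$ or $F^+$ multiplies the norms in (10) by at most $4^{2\Lambda/k}\le2$. Integrating out copies conditioned on $F^+$ then bounds $\Delta(\theta,\bar\theta)$ and $\Delta(\bar\theta,\bar\theta)$. By bilinearity, given $F$,
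$$\|\Delta(v,v)\|_{k/2},\ \|\Delta(v,v')\|_{k/2}\le Cu^{-6}H^2.$$
In the same way, $\|\Pi v-(w-\bar w)\|_k\le C\gamma\le u^{-6}H$. Thus $|v|^2$ and $\langle v,v'\rangle$ differ from $|w-\bar w|^2$ and $\langle w-\bar w,w'-\bar w\rangle$ by at most $Cu^{-6}H^2$ in $\|\cdot\|_{k/2}$. Since $\sqrt{q/\Lambda}=u^{-4}$, (11) implies (5). ∎

### B. Proof of Lemma III.2

For a symmetric tensor $T$ of order $m$, write $T(v)=\langle T,v^{\otimes m}\rangle$. For $m\ge2$, let $[T]$ be the largest operator norm of a matrix obtained by splitting the indices of $T$ into two nonempty groups.

*Step 1: the cumulant tensors are bounded.* Define symmetric tensors $T_m$ and $A_j(x)$ by the formal expansions
$$\Gamma(\theta)=\log\mathbb E_\nu e^{\langle\theta,\hat x\rangle}=\sum_{m\ge1}T_m(\theta),\qquad e^{\langle\theta,\hat x\rangle-\Gamma(\theta)}=\sum_{j\ge0}\langle A_j(x),\theta^{\otimes j}\rangle.$$
For $j\ge1$ we have $\mathbb E_\nu A_j=0$, and $\partial_i\langle A_j,U\rangle=\langle A_{j-1},U(e_i,\cdot)\rangle$ for symmetric $U$. Induction with (F2) gives
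$$\mathbb E_\nu\langle A_j,U\rangle^2\le L^{2j}|U|^2.\tag{12}$$
Hence
$$e^{\Gamma(\theta+\eta)-\Gamma(\theta)-\Gamma(\eta)}=1+\sum_{a,b\ge1}\langle\theta^{\otimes a},Q_{ab}\,\eta^{\otimes b}\rangle,$$
where $Q_{ab}=\mathbb E_\nu A_aA_b^\top$ has operator norm at most $L^{a+b}$.

Take logarithms and compare the terms of bidegree $(a,b)$, with $a+b=m$. The left side gives $\binom ma$ times the corresponding matrix of $T_m$. The right side gives at most $2^m$ tensor products of matrices $Q$, with coefficients at most $1$ in absolute value, compressed to symmetric tensors. Each has norm at most $L^m$. Therefore
$$[T_m]\le(2L)^m.\tag{13}$$

*Step 2: bounded tensors are small at $v$.* The hypotheses give $\|v\|_q\le2$ and $|\tilde{\mathbb E}v^{\otimes j}|^2=\tilde{\mathbb E}\langle v,v'\rangle^j\le u^{-2j}$ for $j\le q$. Thus, for a tensor $U$ of order $j$ and even $b$ with $jb\le q$,
$$\|U(v)\|_b\le u^{-j}|U|.\tag{14}$$
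Fix $p=u^3$. We claim that for $m\ge2$ and $t\ge0$ with $m+t\le2L^8$, every symmetric $T$ of order $m$ satisfies
$$\big(\tilde{\mathbb E}\,|v|^{tp}\,T(v)^p\big)^{1/p}\le2^{t+2}u^{2-m}[T].\tag{15}$$
For $m=2$ this follows from $T(v)^2\preceq[T]^2|v|^4$.

Let $m\ge3$ and $[T]=1$. Write $T_z=T(z,\cdot)$, and let $S$ be the vector of polynomials with $\langle S,z\rangle=T_z(v)$. Consider the seminorm
$$\rho(z)=\big(\tilde{\mathbb E}\,|v|^{(t+1)p}\langle S,z\rangle^p\big)^{1/p}.$$
Since $|T_z|\le|z|$, Cauchy–Schwarz and (14) give $\rho(z)\le2^{t+1}u^{1-m}|z|$.

Each matrix of $T_G$ is a Gaussian series. Its two variance terms in (F4) are squared norms of matrices of $T$, so they are at most $1$. By symmetry there are fewer than $m$ splittings to consider, and summing over them gives $\mathbb E[T_G]\le m\sqrt{2mL}\le L^{13}$. By induction, $\mathbb E\rho(G)\le2^{t+3}u^{3-m}L^{13}$.

Finally, $T(v)^2\preceq|v|^2|S|^2$ and $\mathbb E\langle S,G\rangle^p=(p-1)!!\,|S|^p$. By (F4), the left side of (15) is at most
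$$Cp^{-1/2}(\mathbb E\rho(G)^p)^{1/p}\le C\,2^tu^{2-m}\big(L^{13}u^{-1/2}+u^{-1}\big)\le2^{t+2}u^{2-m}.$$
This proves (15).

*Step 3: the Hermite moments are small.* Write $\Gamma(\zeta v)-\zeta^2/2=\sum_{m\ge1}c_m\zeta^m$. If $v_0$ is the coefficient of the constant coordinate, then
$$c_1=v_0,\qquad c_2=(|v|^2-1-v_0^2)/2,\qquad c_m=T_m(v)\quad(m\ge3).$$
By the hypothesis and (13)–(15), $\|c_m\|_p\le L^{-12m}$ for $m\le2L^8$. Here we used $m-2\ge m/3$ for $m\ge3$.

Let $b_m$ be the coefficient of $\zeta^m$ in $\exp(\sum c_j\zeta^j)$. It is a sum of at most $2^m$ products of the $c_j$, each of total index $m$ and with coefficient at most $1$. Hölder's inequality gives $\|b_m\|_2\le(2L^{-12})^m$. Multiplying the generating functions gives
$$P_m(x):=\tilde{\mathbb E}\,h_m(\langle v,\hat x\rangle)=\sum_{j=0}^m\big\langle A_j(x),\ \tilde{\mathbb E}[b_{m-j}\,v^{\otimes j}]\big\rangle.$$
By Cauchy–Schwarz and (14), $|\tilde{\mathbb E}[b_{m-j}v^{\otimes j}]|\le(2L^{-12})^{m-j}u^{-j}$. By (12), $(\mathbb E_\nu P_m^2)^{1/2}\le(4L^{-12})^m$.

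The polynomial $P_m$ has degree at most $m$, so (F1) gives $(\mathbb E_\nu|P_m|^L)^{1/L}\le(CL^{-11})^m$. Hence $\nu\{|P_m|>L^{-9m}\}\le4^{-mL}$. Summing over $m$ proves the lemma. ∎

### C. Proof of Lemma III.3

Put $M=L^8$ and let $G$ be a standard Gaussian variable. The generating function gives $y^m=\sum_j\binom mj\,j!\,h_j(y)\,\mathbb EG^{m-j}$, and $j!\,|\mathbb Eh_j(Y)|\le2^j$ for $j\le2M$. Thus, for even $m\le2M$,
$$\mathbb EY^m\le\mathbb E(|G|+2)^m\le(3\sqrt m)^m.\tag{16}$$
In particular $\Pr(|Y|>L)\le\xi$, so we may assume that $|b|\le L$. Also, the event $\Omega=\{|Y|\le9L^4\}$ fails with probability at most $4^{-M}$.

For complex $|\zeta|\le2L^3$, put
$$\Psi(\zeta)=\mathbb E\big[e^{\zeta Y-\zeta^2/2}\,1_\Omega\big],\qquad\Sigma=\sum_{m\le M}h_m(Y)\zeta^m.$$
On $\Omega$, the series beyond degree $M$ contributes at most $2^{-M}e^{2|\zeta Y|+2|\zeta|^2}\le2^{-M}e^{CL^7}$. Moreover, $|\Sigma|\le e^{|\zeta|^2/2}\sum_{m\le M}|\zeta Y|^m/m!$, so (16) gives $(\mathbb E|\Sigma|^2)^{1/2}\le e^{CL^6}$. The complement of $\Omega$ therefore contributes at most $2^{-M}e^{CL^6}$ to $\mathbb E\Sigma$. The hypothesis gives $|\mathbb E\Sigma-1|\le CL^{-5}$. Hence $|\Psi-1|\le CL^{-5}$ on the disc.

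Let $Q$ be the law obtained by reweighting with $e^{bY}1_\Omega$. Under $Q$, the characteristic function of $Y-b$ at $\omega$ is
$$e^{-\omega^2/2}\,\Psi(b+i\omega)/\Psi(b).$$
By Cauchy's estimate, this is $e^{-\omega^2/2}(1+O(L^{-5}|\omega|))$ for $|\omega|\le L^3$. Esseen's smoothing inequality shows that $Y-b$ is within $CL^{-3}$ of $G$ in Kolmogorov distance. So
$$Q(Y=b)\le CL^{-3},\qquad Q(b-1/L<Y<b)\ge c/L.$$
On $[b-1/L,b]$ the weight varies by a factor of at most $e$. Thus $\Pr(Y=b)\le CL^{-2}\Pr(Y<b)\le\Pr(Y<b)/L$. ∎
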